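# An elementary proof of the equality of the Clarke and Greenberg-Pierskalla cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a continuous quasiconcave function on an open convex subset of a normed space. Cerreia-Vioglio, Maccheroni, Marinacci, and Montrucchio proved that its nonzero Clarke supergradients are Greenberg-Pierskalla supergradients. They also proved that the Clarke superdifferential, when it is nonempty and omits the origin, generates a cone whose weak\*-closure is the Greenberg-Pierskalla superdifferential with the origin added. We derive this theorem directly from the definitions, with no separation theorem and no dual representation of the Clarke derivative. The proof shows that the norm closure suffices.

## 1 Introduction

The superdifferential of Greenberg and Pierskalla [6] depends only on the superlevel sets of a function. That of Clarke [4], extended beyond Lipschitz functions by Rockafellar [10], depends on its rates of change. Cerreia-Vioglio, Maccheroni, Marinacci, and Montrucchio [3, Theorem 1] showed that, for a continuous quasiconcave function $g$ on an open convex set, the two notions generate the same weak\*-closed cone at each point $x$ with $0\notin\partial_C g(x)\neq\emptyset$. This note gives a simpler proof of their theorem under the same hypotheses.

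The difficult part is to recover a Greenberg-Pierskalla supergradient $\eta$ from the Clarke ones. In [3] this is done by contradiction. Strong separation is applied twice in the weak\* topology, and the two separating vectors are combined by a perturbation. The outcome is then transferred to $g$ by Rockafellar's duality theorem [10, Theorem 4], which represents the Clarke lower derivative as the infimum of the Clarke supergradients.

We look instead at a single quantity: the supremum $m$ of the Clarke lower derivative over the directions on which $\eta$ equals $-1$. If $m$ is finite, then $-m\eta$ is a Clarke supergradient. If $m=-\infty$, then $\xi+n\eta$ is a Clarke supergradient whenever $\xi$ is, and $\eta$ is the limit of $(\xi+n\eta)/n$. The one estimate behind this alternative comes from taking two consecutive small steps from $x$. No outside result is used.

Section 2 recalls the definitions. Section 3 proves the theorem and then reads off from the proof, with no compactness argument, that no limit is needed when the Clarke lower derivative is finite (Corollary 1).

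### 1.1 Related literature

The proof in [3] is the only one we know of the theorem in full generality. A version for monotone functionals on $M$-spaces is due to Cerreia-Vioglio, Maccheroni, and Marinacci [2]. As reported in [3], the special case in which no closure is needed is implicit in Penot [7, Propositions 25 and 26], and an inclusion for abstract subdifferentials appears in Daniilidis, Hadjisavvas, and Martinez-Legaz [5]. Recent formulas of Caro, Correa, and Hantoute [1] describe normal cones to quasiconvex sublevel sets by different objects, namely Fréchet subgradients at nearby points.

The devices we use are classical, and our contribution is to combine them into a direct proof. Step (i) below condenses the first two steps of [3], together with its Lemma 1 and Proposition 1. Step (ii) adapts the usual argument for the subadditivity of Clarke's derivative and the convexity of his tangent cone (see [4] and [10]). Step (iii) chooses a multiplier in the way the constant is chosen in the one-dimensional extension step of the Hahn-Banach theorem. Its two cases mirror Rockafellar's description of a closed generated cone by multiples and recession directions [8, Theorem 9.6], and his estimate of normal cones to level sets of directionally Lipschitzian functions [9].

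## 2 Preliminaries

Let $X$ be a real normed space with dual $X^*$, let $C\subseteq X$ be open and convex, and let $g:C\to\mathbb R$ be continuous. For a nonempty $D\subseteq X^*$, put $\operatorname{cone}D=\{\lambda\xi:\lambda\geq0,\ \xi\in D\}$. We write $\overline{\operatorname{cone}}\,D$ for its norm closure and $\overline{\operatorname{cone}}^{\,*}D$ for its weak\*-closure.

### 2.1 Greenberg-Pierskalla

We state the definition in contrapositive form.

**Definition 1** *For $x\in C$, the Greenberg-Pierskalla superdifferential $\partial_{GP}g(x)$ consists of the functionals $\eta\in X^*$ such that, for all $y\in C$,*
$$g(y)>g(x)\implies\langle y-x,\eta\rangle>0 .$$

### 2.2 Clarke

For $x\in C$ and $v\in X$, the *Clarke lower derivative* is the extended real number
$$g^\downarrow(x;v)=\lim_{\varepsilon\downarrow0}\ \liminf_{x'\to x,\ t\downarrow0}\ \sup_{\|v'-v\|<\varepsilon}\frac{g(x'+tv')-g(x')}{t}.\tag{1}$$
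As usual, $x'=x$ is allowed in the lower limit.

**Definition 2** *For $x\in C$, the Clarke superdifferential $\partial_Cg(x)$ consists of the functionals $\xi\in X^*$ such that $g^\downarrow(x;v)\leq\langle v,\xi\rangle$ for all $v\in X$.*

We need only two immediate consequences of (1).

1. $g^\downarrow(x;sv)=s\,g^\downarrow(x;v)$ for all $s>0$.
2. Let $a<g^\downarrow(x;v)$ be real and let $\varepsilon>0$. There is $\delta>0$ such that, whenever $\|x'-x\|<\delta$ and $0<t<\delta$, some $v'$ with $\|v'-v\|<\varepsilon$ satisfies $x'+tv'\in C$ and $g(x'+tv')>g(x')+ta$.

For point 1, replace $(v',t,\varepsilon)$ by $(sv',t/s,s\varepsilon)$. Point 2 holds because the limit in $\varepsilon$ is an infimum.

## 3 Main result

The following is Theorem 1 of [3], with the norm closure added to its conclusion.

**Theorem 1** *Suppose that $g$ is continuous and quasiconcave on the open convex set $C$. At every $x\in C$,*
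$$\partial_Cg(x)\subseteq\partial_{GP}g(x)\cup\{0\}.\tag{2}$$
*If in addition $0\notin\partial_Cg(x)\neq\emptyset$, then*
$$\overline{\operatorname{cone}}\,\partial_Cg(x)=\overline{\operatorname{cone}}^{\,*}\partial_Cg(x)=\partial_{GP}g(x)\cup\{0\}.\tag{3}$$

**Proof** Write $p=g^\downarrow(x;\cdot)$.

(i) *The inclusion.* The set $U=\{y\in C:g(y)>g(x)\}$ is open. A nonzero linear functional that is nonnegative on an open set is strictly positive there. Hence
$$\partial_{GP}g(x)\cup\{0\}=\{\xi\in X^*:\langle y-x,\xi\rangle\geq0\text{ for all }y\in U\}.\tag{4}$$
Let $y\in U$. For $x'$ near $x$ we have $g(y)>g(x')$, so quasiconcavity gives $g(x'+t(y-x'))\geq g(x')$ for $0<t<1$. Choosing $v'=y-x'$ in (1), we get $p(y-x)\geq0$. By Definition 2 and (4), this proves (2).

Now assume $0\notin\partial_Cg(x)\neq\emptyset$. The set (4) is a weak\*-closed cone, so it contains $\overline{\operatorname{cone}}^{\,*}\partial_Cg(x)$, which contains $\overline{\operatorname{cone}}\,\partial_Cg(x)$. It remains to fix $\eta\in\partial_{GP}g(x)$ and show that $\eta\in\overline{\operatorname{cone}}\,\partial_Cg(x)$.

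(ii) *Two steps from $x$.* For all $u,v$ with $p(u),p(v)>-\infty$, we claim that
$$\langle u+v,\eta\rangle<0\implies p(u)+p(v)\leq0.\tag{5}$$
Take reals $a<p(u)$ and $b<p(v)$, and take $\varepsilon>0$ with $\langle u+v,\eta\rangle+2\varepsilon\|\eta\|<0$. For small $t>0$, apply point 2 first to $u$ with $x'=x$, obtaining $u'$, and then to $v$ with $x'=x+tu'$, obtaining $v'$. The second application is legitimate because $\|tu'\|\leq t(\|u\|+\varepsilon)$. Then
$$g(x)+ta+tb<g(x+tu')+tb<g(x+tu'+tv')\leq g(x),$$
where the last inequality follows from Definition 1 and $\langle u'+v',\eta\rangle<0$. Thus $a+b<0$ for all such $a$ and $b$, which proves (5).

(iii) *The multiplier.* With the convention $\sup\emptyset=-\infty$, set
$$m=\sup\{p(u):\langle u,\eta\rangle=-1\}.$$
Taking $v=u$ in (5) shows that $m\leq0$.

*Case 1: $m=-\infty$.* By point 1, $p(v)=-\infty$ whenever $\langle v,\eta\rangle<0$. Pick $\xi\in\partial_Cg(x)$. For every $n\geq1$ we then have $p(v)\leq\langle v,\xi+n\eta\rangle$, whatever the sign of $\langle v,\eta\rangle$. So $\xi+n\eta\in\partial_Cg(x)$, and $(\xi+n\eta)/n\to\eta$ in norm.

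*Case 2: $m$ is finite.* We show that
$$p(v)\leq-m\langle v,\eta\rangle\qquad\forall v\in X.\tag{6}$$
If $\langle v,\eta\rangle<0$, this follows from point 1 and the definition of $m$. If $p(v)=-\infty$, it is trivial. Otherwise, let $s>\langle v,\eta\rangle\geq0$. For each $u$ with $\langle u,\eta\rangle=-1$ and $p(u)>-\infty$, applying (5) to $su$ and $v$ gives $sp(u)+p(v)\leq0$. Taking the supremum over $u$ yields $p(v)\leq-ms$, and letting $s\downarrow\langle v,\eta\rangle$ yields (6).

By (6), $-m\eta\in\partial_Cg(x)$. Since $0\notin\partial_Cg(x)$, we have $-m>0$, and so $\eta\in\operatorname{cone}\partial_Cg(x)$. $\blacksquare$

Each of the two conditions on $\partial_Cg(x)$ has one role. Nonemptiness supplies $\xi$ in Case 1, and the absence of the origin makes the multiplier nonzero in Case 2. When Case 1 cannot occur, we recover the description of $\partial_{GP}g(x)$ in [3, Corollary 1], which is obtained there through weak\*-compactness and subnets.

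**Corollary 1** *Suppose that $g$ is continuous and quasiconcave on the open convex set $C$, and let $x\in C$. If $g^\downarrow(x;v)>-\infty$ for all $v\in X$ and $0\notin\partial_Cg(x)$, then*
$$\partial_{GP}g(x)=\{\lambda\xi:\lambda>0,\ \xi\in\partial_Cg(x)\}.$$

**Proof** The inclusion $\supseteq$ follows from (2). Conversely, let $\eta\in\partial_{GP}g(x)$. If $\eta$ were zero, $x$ would maximize $g$. Taking $x'=x$ in (1) would then give $g^\downarrow(x;\cdot)\leq0$, that is, $0\in\partial_Cg(x)$. So $\eta\neq0$, and therefore $m>-\infty$. Step (ii) and Case 2, which do not use the nonemptiness of $\partial_Cg(x)$, give $-m\eta\in\partial_Cg(x)$ with $-m>0$. $\blacksquare$

**Remark** Both cases occur already in the plane. Let $g(x_1,x_2)=\min\{x_1,\sqrt[3]{x_2}\}$ and $x=0$. Taking $x'=0$ in (1) gives $p(v)\leq v_1$ for all $v$, and $p(v)=-\infty$ when $v_2<0$. When $v_2\geq0$, the choice $v'=(v_1,v_2+\varepsilon/2)$ gives $p(v)\geq v_1$, because the slopes of the cube root tend to $+\infty$ near zero. Thus $\partial_Cg(0)=\{1\}\times[0,\infty)$, while $\partial_{GP}g(0)=\mathbb R_+^2\setminus\{0\}$. The supergradient $(1,0)$ falls under Case 2. The supergradient $(0,1)$ falls under Case 1 and lies outside $\operatorname{cone}\partial_Cg(0)$, so a closure is needed in (3).
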